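# Error amplification in denoising diffusion models: the sharp exponential factor in Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arsenyan, Vardanyan and Dalalyan bounded the Wasserstein error of denoising diffusion probabilistic models (DDPMs) under a condition on the posterior covariance of the target. Their first bound contains the factor $e^{(4/3)bM}$, where $bM$ measures the departure from log-concavity, and they asked whether such factors are intrinsic. We show that the best possible factor is $e^{bM/2}$, up to polynomial terms. For score errors, the lower bound holds for every sampler. For DDPM it also holds with exact scores, and DDPM attains it. The hard targets are explicit Gaussian mixtures whose weights come from the birthday problem. They also show that the heat-flow bound on Lipschitz transport has the right exponent. Finally, we give an integral test that decides which regular covariance conditions allow a dimension-free guarantee of this type.

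## 1 Introduction

We study how much an error in the score can grow before it reaches the generated sample. In total variation, the data-processing inequality keeps this growth under control. In the Wasserstein distance $\mathsf W_2$, bounds with the best rates usually rest on Grönwall's lemma, and their constants are exponential in a non-convexity parameter.

Arsenyan, Vardanyan and Dalalyan [AVD25] describe the target through a single function $\varphi$, which we call its profile. They require that $\operatorname{Var}(X\mid X+\sigma\xi=y)\preccurlyeq\varphi(\sigma)\mathbf I$ for all $\sigma$ and $y$, where $\xi$ is standard Gaussian. They treat the two profiles

$$\varphi(\sigma)=\frac{\sigma^2}{1+m\sigma^2}+\frac{bM^2\sigma^4}{(1+M\sigma^2)^2},\tag{1}$$

$$\varphi(\sigma)=b\wedge\frac{\sigma^2}{(1-M\sigma^2)_+}.\tag{2}$$

For (1), with $a=1/m+b$, their bound in dimension $D$ is

$$\mathsf W_2(P^*,P^{\sf DDPM})\le e^{(4/3)bM}\Big\{2e^{-T_1}+7\sqrt{6a}\,h_{\max}+4\sqrt{6a}\big(2\varepsilon^b+h_{\max}^{1/2}\varepsilon^v\big)\Big\}\sqrt D.\tag{3}$$

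Here $T_1$ is a time horizon and $h_{\max}$ is the largest step. The numbers $\varepsilon^b$ and $\varepsilon^v$ are the bias and the standard deviation of the score estimator per coordinate. For (2), the leading factor is $e^{2bM+1}$.

Our first question, raised in the conclusion of [AVD25], is whether these factors belong to the problem or to the proof. Both profiles are at most $\sigma^2+O(\sigma^4)$ near zero. Our second question is how far this requirement can be relaxed.

**Contributions.**

- No sampler can replace the factor in (3) by $e^{\kappa bM}$ with $\kappa<1/2$, in either the bias term or the noise term (Theorem 1). For DDPM, the same is true of the discretization term (Theorem 2).
- DDPM attains $e^{bM/2}$ in all the terms, up to a polynomial factor (Theorem 3). We also obtain the sharp exponent for the Hölder profiles of [VD26].
- Among regular profiles, a dimension-free bound linear in the score error exists if and only if a Dini integral converges (Theorem 4).

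**Related work.** Bounds of order $\sqrt D\,h_{\max}$ have since been extended to other schedules and targets [Ko26, St26], and to deterministic samplers [VD26]. The lower bounds in [GNZ25, Ko26] use Gaussian targets and do not involve the exponential factor. Lower bounds for arbitrary samplers appear in [XP26], for the number of queries, and in [GMRR26], for error accumulation in total variation. Section 5 gives a closer comparison.

**Notation.** We write $\gamma^D$ for the standard Gaussian law, $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_{\mathbb L_2}=(\mathbf E\|X\|^2)^{1/2}$. The Poincaré constant $C_{\sf P}(P)$ is the best constant in $\operatorname{Var}_P\phi\le C_{\sf P}\,\mathbf E_P\|\nabla\phi\|^2$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Problem statement and conditions

### 2.1 Samplers with randomized score estimators

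Let $(X_t)$ be the Ornstein–Uhlenbeck process started at $X\sim P^*$. Its marginal $P_t^*$ is the law of $\alpha_tX+\beta_t\xi$, where $\alpha_t=e^{-t}$ and $\beta_t^2=1-\alpha_t^2$. We denote the score of $P_t^*$ by $s(t,\cdot)$.

A *sampler* is any randomized algorithm that makes $N$ adaptive queries $(t,y)$ and returns a point of $\mathbb R^D$. Each answer $\tilde s(t,y)$ is drawn with fresh randomness.

DDPM is the following sampler. Fix times $T=u_0>\dots>u_K=\delta>u_{K+1}=0$ and put $h_k=u_k-u_{k+1}$. Draw $Z_0\sim\gamma^D$ and iterate

$$Z_{k+1}=(1+h_k)Z_k+2h_k\tilde s(u_k,Z_k)+\sqrt{2h_k}\,\xi_{k+1}.$$

The law of $Z_{K+1}$ is $P^{\sf DDPM}$.

The grid of [AVD25], which we call *standard*, has parameters $a\ge1$, $T_1$ and $K_0$. With $t_*=\frac12\log(6a)$, it makes $K_0$ equal steps from $T=T_1+t_*$ to $t_*$, followed by $K_0$ geometric steps down to $\delta=\frac12e^{-2T_1}$.

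### 2.2 Conditions on the target distribution

**Assumption 1.** We have $\mathbf E\|X\|^2\le D$, and $\operatorname{Var}(X\mid X_t=y)\preccurlyeq\varphi(\beta_t/\alpha_t)\mathbf I$ for all $t>0$ and $y\in\mathbb R^D$.

The covariance condition is preserved by translations, by products, and by appending coordinates equal to zero.

For $P^*=\gamma^D$, the posterior covariance is $\beta_t^2\mathbf I$. We measure the excess over this value by

$$\omega(\beta_t)=\Big(\frac{\varphi(\beta_t/\alpha_t)}{\beta_t^2}-1\Big)_+,\qquad \lambda(t)=\frac{\alpha_t^2\,\omega(\beta_t)}{\beta_t^2},\qquad \Lambda=\int_0^\infty\lambda(t)\,dt=\int_0^1\frac{\omega(\beta)}{\beta}\,d\beta.$$

Tweedie's formulas [AVD25, Proposition 1] give

$$s(t,y)=\frac{\alpha_t\mathbf E[X\mid X_t=y]-y}{\beta_t^2},\qquad -\beta_t^{-2}\mathbf I\preccurlyeq\nabla s(t,y)\preccurlyeq(\lambda(t)-1)\mathbf I.\tag{4}$$

Our upper bound depends exponentially on $\Lambda$ and polynomially on

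$$L=1+\sup\omega+\int_0^\infty\sup_{u\ge t}\lambda(u)\,dt.$$

### 2.3 Conditions on the estimated score

**Assumption 2.** For all $(t,y)$,

$$\|\mathbf E\tilde s(t,y)-s(t,y)\|\le\sqrt D\,\varepsilon^b,\qquad \|\tilde s(t,y)-\mathbf E\tilde s(t,y)\|_{\mathbb L_2}\le\sqrt D\,\varepsilon^v.$$

Let $\mathcal R_N(\varphi,D,\varepsilon^b,\varepsilon^v)$ be the minimax $\mathsf W_2$ error between the target and the law of the output. The infimum is over samplers, and the supremum is over pairs $(P^*,\tilde s)$ satisfying Assumptions 1 and 2. The *amplification factor* of the profile is

$$\mathsf A(\varphi)=\sup_{D\ge1,\ \varepsilon>0}\ \inf_N\ \frac{\mathcal R_N(\varphi,D,\varepsilon,0)}{\sqrt D\,\varepsilon}.$$

No dimension-free guarantee can have a smaller constant in front of $\sqrt D\,\varepsilon^b$.

## 3 Error amplification: preliminary considerations

### 3.1 What two modes can achieve

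The natural candidate for a hard target has two distant modes. The following elementary estimates, of a kind familiar from [CM10], show its reach.

**Proposition 1.**

*(a) For the profile (2) with $bM\ge4$, we have $\mathsf A(\varphi)\ge c\,e^{bM/4}/\big(M(1+b+bM)\big)$.*

*(b) If $P$ is the convolution of $\gamma^D$ with a law whose support has diameter at most $2\sqrt b$, then $C_{\sf P}(P)\le1+2be^{b/2}$.*

The mixtures in (b) are the basic examples of (1) with $m=M=1$. Their posteriors are rescaled mixtures of the same kind. The proof of Theorem 3 uses $e^{2\Lambda}$ only to bound the Poincaré constants of posteriors, so these targets amplify errors by at most $e^{b/4}$ times a polynomial. Reaching $e^{b/2}$ requires a different mechanism.

### 3.2 The birthday measure

For $\eta\in\{0,1\}^n$, let $|\eta|=\sum_i\eta_i$ and $\vartheta=|\eta|/\sqrt n$. Define probability measures on the cube by

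$$\mu(\eta)\propto|\eta|!\,n^{-|\eta|},\qquad \mu_\tau(\eta)\propto e^{\tau\vartheta}\mu(\eta).$$

Under $\mu$, the probability that $|\eta|=k$ is proportional to the probability that $k$ people have distinct birthdays in a year of $n$ days.

**Lemma 1.** *Let $n\ge4$.*

*(i) For every $w\in\mathbb R^n$, the law proportional to $e^{w\cdot\eta}\mu(\eta)$ has covariance at most $\mathbf I$.*

*(ii) Under $\mu_\tau$ with $\tau\in[0,1]$, we have $\mathbf E\vartheta\le3$ and $c_0\le\operatorname{Var}\vartheta\le1$, where $c_0>0$ is universal.*

Our simplest hard target is $X=\sqrt b\,\eta+\xi$ with $\eta\sim\mu_\tau$. By (i), it has the profile (1) with $m=M=1$, although its centers span a set of diameter $\sqrt{bn}$.

Informally, increasing $\tau$ by one changes the score by at most $\sqrt b$ and switches on about $\sqrt n$ more coordinates. For large $n$, the change is most visible among the rare coordinates near $2\sqrt b$. Transport must move a noticeable share of these coordinates, at a total cost of about $e^{b/2}$.

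## 4 Main results: matching bounds on the amplification

### 4.1 Lower bounds

We allow several scales in (1). For $b_j>0$ and $M_j\ge1$, consider

$$\varphi(\sigma)=\frac{\sigma^2}{1+\sigma^2}+\sum_{j=1}^J\frac{b_jM_j^2\sigma^4}{(1+M_j\sigma^2)^2},\qquad B=\sum_jb_jM_j,\qquad Q=\sum_jb_jM_j^2.\tag{5}$$

For this profile, $\Lambda=B/2$.

**Theorem 1.** *Let $\varphi$ be given by (5) with $B\ge1$, and set $D_0=2(J+1)\lceil e^{4B}\rceil$. For all $D\ge D_0$ and $N\ge1$, the following hold.*

*(a) If $\varepsilon^b\le D_0^{-1/2}$, then*
$$\mathcal R_N(\varphi,D,\varepsilon^b,0)\ge c\,\frac{e^{B/2}}{Q}\,\sqrt D\,\varepsilon^b.$$

*(b) If $C\sqrt{Q/D}\le\varepsilon^v/\sqrt N\le D_0^{-1/2}$, then*
$$\mathcal R_N(\varphi,D,0,\varepsilon^v)\ge c\,\frac{e^{B/2}}{Q}\,\sqrt{D/N}\,\varepsilon^v.$$

*(c) Some target satisfying Assumption 1 has $C_{\sf P}(P^*)\ge c\,e^B/Q$.*

**Remark 1 (Informal statement).** Two admissible targets can have scores within distance $1$ at every point and every time, and yet be at Wasserstein distance $c\,e^{B/2}/Q$. For $J=M_1=1$ and $b\approx\frac14\log D$, this distance is of order $D^{1/8}/\log D$.

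**Remark 2 (Conditions).** Returning the origin gives error at most $\sqrt D$. A bound of the form (a) can therefore hold only for exponentially small $\varepsilon^b$. For the same reason, the phenomenon in Remark 1 requires exponentially large $D$.

The same factor appears in the discretization error.

**Theorem 2.** *Let $b\ge1$, $a=1+b$ and $D\ge e^{Cb}$. There is a target satisfying Assumption 1 for (1) with $m=M=1$ such that DDPM, run with exact scores on the standard grid with $T_1=\log K_0$, satisfies*

$$\liminf_{K_0\to\infty}\frac{\mathsf W_2(P^*,P^{\sf DDPM})}{\sqrt D\,h_{\max}}\ge\frac{c\,e^{b/2}}{a\log(6a)}.$$

On this grid $e^{-T_1}=o(h_{\max})$, so the initialization term of (3) cannot account for the error.

### 4.2 A matching upper bound for DDPM

**Theorem 3.** *Let Assumptions 1 and 2 hold with $L<\infty$, and let $h\le(8L^{3/2}e^\Lambda)^{-1}$. Suppose that $\delta\le h$ and that $h_k\le h\beta_{u_{k+1}}^2$ for $k<K$. Then*

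$$\max_{k\le K+1}\mathsf W_2\big(P^*_{u_k},\operatorname{Law}(Z_k)\big)\le66\,L^{7/2}e^{\Lambda}\Big\{e^{-T}+\sqrt\delta+h+\varepsilon^b+\sqrt h\,\varepsilon^v\Big\}\sqrt D.$$

The standard grid meets the two grid conditions with $h=2h_{\max}$ whenever $h_{\max}\le0.3$. The restriction on $h$ excludes only cases in which the right-hand side exceeds $8\sqrt D$. For both (1) and (2), the prefactor is at most $e^{bM/2}$ times a polynomial in $b$, $M$ and $1/m$.

**Corollary 1.**

*(i) For the profile (1) with $0<m\le1\le M$ and $bM\ge2$,*
$$\log\mathsf A(\varphi)=\tfrac12\,bM+O\big(\log(bM^2/m)\big).$$

*(ii) Fix $p\in(0,2]$ and let $\varphi(\beta_t/\alpha_t)=\beta_t^2(1+pb\,\beta_t^{\,p})$. Then $\log\mathsf A(\varphi)=(1+o(1))\,b$ as $b\to\infty$.*

### 4.3 Which profiles allow a guarantee

Call a profile *regular* if $\varphi(\beta_t/\alpha_t)=\beta_t^2(1+\omega(\beta_t))$, where $\omega$ is nondecreasing on $(0,1]$ and $\omega(\beta)/\beta$ is nonincreasing. Every concave modulus of continuity defines a regular profile.

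**Theorem 4.** *For a regular profile, $\mathsf A(\varphi)<\infty$ if and only if*
$$\int_0^1\frac{\omega(\beta)}{\beta}\,d\beta<\infty.$$

**Remark 3 (Optimality).** Suppose that $\omega(\beta)=(\log(1/\beta))^{-q}$ near zero. If $q>1$, DDPM retains every rate in (3). If $q\le1$, no sampler has a dimension-free bound linear in the score error, even though $\varphi(\sigma)/\sigma^2\to1$ as $\sigma\to0$.

## 5 Relation to prior work: extended discussion

The closest results fall into three groups.

The first uses **synchronous coupling**. By (4), the reverse stochastic equation can expand distances at rate $2\lambda(t)$, so this method leads to a factor $e^{2\Lambda}$ or larger [AVD25, Ko26]. The probability flow expands at half that rate. Under the profiles of Corollary 1(ii), Vardanyan and Dalalyan [VD26] obtain the factor $e^b=e^\Lambda$ for deterministic samplers. Corollary 1 shows that no sampler improves this exponent. Integrability of the one-sided Lipschitz constant is the sufficient condition used in [St26, Ko26], and Theorem 4 supplies its converse for regular profiles.

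The second uses **functional inequalities**. Under (4), the heat-flow map of Kim and Milman pushes $\gamma^D$ to $P^*$ and is $e^\Lambda$-Lipschitz [KM12, Ne22, MS23]. Hence $C_{\sf P}\le e^{2\Lambda}$, which also follows from stochastic localization and the multiscale Bakry–Émery criterion [CE22, BBD24]. Koike [Ko26] uses inequalities of this kind to pass from entropy to $\mathsf W_2$. The exponent in Theorem 3 is therefore to be expected. Its proof is arranged to retain the factor $\sqrt h$ in front of the noise.

The main new content is in the lower bounds. Gaussian laws attain $C_{\sf P}=e^{2\Lambda}$ for their own profiles, where $e^{2\Lambda}$ is simply the variance. Theorem 1(c) attains $e^{2\Lambda}$ up to a factor of order $Q$ while every posterior covariance is at most $(1+2\Lambda)\mathbf I$. In particular, every map from $\gamma^D$ to that target has Lipschitz constant at least $c\,e^\Lambda/\sqrt Q$.

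The third group consists of **negative results**. The examples in [Zh26] use estimators that are accurate only on average, whereas ours are accurate everywhere. The bound in [GMRR26] is in total variation and grows like $\sqrt{\log C_{\sf P}}$.

We borrow several tools. Measures on the cube with bounded covariance under all tilts were studied by Eldan and Shamir [ES22]. Log-concave generating polynomials were developed in [AOV18]. Our test statistic is the likelihood ratio used in sparse mixture detection [DJ04], and the reduction to two targets is Le Cam's method. The targets in Theorem 4 are variants of Neal's funnel [Ne03]. The upper bound combines the squared recursion of [AVD25], a shifted auxiliary process in the spirit of [AC24], and Kuwada's duality argument [Ku10].

## 6 Conclusion

The exponential factors of [AVD25] are intrinsic. For the profile (1), the coefficient $4/3$ can be lowered to $1/2$ and no further. Among regular profiles, the Dini condition is exactly what a dimension-free linear guarantee requires.

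Two gaps remain. Our upper and lower bounds for (1) differ by polynomial factors. For the profile (2), we show only that the best coefficient of $bM$ lies in $[1/4,1/2]$.

## References

- [AC24] J. Altschuler, S. Chewi. Shifted composition III: local error framework for KL divergence. Preprint, 2024.
- [AOV18] N. Anari, S. Oveis Gharan, C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. FOCS, 2018.
- [AVD25] V. Arsenyan, E. Vardanyan, A. Dalalyan. Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds. arXiv:2506.09681, version of June 2025.
- [BBD24] R. Bauerschmidt, T. Bodineau, B. Dagallier. Stochastic dynamics and the Polchinski equation: an introduction. Probab. Surv., 2024.
- [BL76] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
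- [CE22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.
- [CM10] D. Chafaï, F. Malrieu. On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2010.
- [DJ04] D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. Ann. Statist., 2004.
- [ES22] R. Eldan, O. Shamir. Log concavity and concentration of Lipschitz functions on the Boolean hypercube. J. Funct. Anal., 2022.
- [GMRR26] G. Giapitzakis, A. Moitra, A. Risteski, D. Rohatgi. Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.
- [GNZ25] X. Gao, H. Nguyen, L. Zhu. Wasserstein convergence guarantees for a general class of score-based generative models. JMLR, 2025.
- [KM12] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann., 2012.
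- [Ko26] Y. Koike. Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069.
- [Ku10] K. Kuwada. Duality on gradient estimates and Wasserstein controls. J. Funct. Anal., 2010.
- [MS23] D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. GAFA Seminar Notes, 2023.
- [Ne03] R. Neal. Slice sampling. Ann. Statist., 2003.
- [Ne22] J. Neeman. Lipschitz changes of variables via heat flow. arXiv:2201.03403.
- [St26] A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065.
- [VD26] E. Vardanyan, A. Dalalyan. Wasserstein guarantees for DDIM with randomized score estimators. arXiv:2612.49447.
- [XP26] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
- [Zh26] Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

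# Appendix

We use three standard facts.

**(F1)** If $\theta$ has density $e^{-V}$ on an interval and $V''>0$, then $\operatorname{Var}\phi(\theta)\le\mathbf E[\phi'(\theta)^2/V''(\theta)]$ [BL76].

**(F2)** Let $Y_r=rX+W_r$, where $W$ is an independent Brownian motion. For bounded $\phi$, put $\mathsf v(r)=\mathbf E\operatorname{Var}(\phi(X)\mid Y_r)$. The filtering equation gives $\mathsf v'(r)=-\mathbf E\|\operatorname{Cov}(\phi(X),X\mid Y_r)\|^2$; see [CE22]. Hence, by the Cauchy–Schwarz inequality, $\mathsf v'\ge-\kappa\mathsf v$ whenever $\operatorname{Var}(X\mid Y_r)\preccurlyeq\kappa(r)\mathbf I$.

**(F3)** Taylor's formula along an optimal coupling gives
$$|\mathbf E_{P'}\phi-\mathbf E_P\phi|\le\|\nabla\phi\|_{\mathbb L_2(P)}\mathsf W_2(P,P')+\tfrac12\sup\|\nabla^2\phi\|\,\mathsf W_2^2(P,P').$$

Throughout, $v(t,y)=y+2s(t,y)$ denotes the drift of the reverse diffusion.

## A Parameters of the profiles and of the grid

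Put $r=\sigma^{-2}=\alpha_t^2/\beta_t^2$. Then $\beta_t^2=1/(1+r)$ and

$$2\Lambda=\int_0^\infty\Big(\varphi(r^{-1/2})-\frac1{1+r}\Big)_+dr.$$

If $\omega(\beta)\le\bar\omega\beta^2$, then $\lambda(t)\le\bar\omega e^{-2t}$, and so $L\le1+\frac32\bar\omega$.

The profile (1) equals $\frac1{m+r}+\frac{bM^2}{(M+r)^2}$. Thus
$$2\Lambda\le\log(1\vee m^{-1})+bM,\qquad \bar\omega=m^{-1}+b(1\vee M)^2.$$
The same integration gives $2\Lambda=B$ for (5).

The profile (2) equals $b$ for $r\le M+1/b$, and $1/(r-M)$ afterwards. Splitting at this point gives
$$2\Lambda\le bM+1+\log(1+b+bM),\qquad \bar\omega=(1+M)(1+b+bM).$$
We also have $\varphi/\beta_t^2\le1+b+bM$.

Consider the standard grid with $h_{\max}\le0.3$. On its arithmetic part, $\beta^2\ge5/6$. On its geometric part, $h_k=qu_k$ with $qt_*\le h_{\max}$, so $q\le0.34$. Since $u/\beta_u^2$ is increasing,
$$\frac{h_k}{\beta_{u_{k+1}}^2}\le\frac q{1-q}\cdot\frac{6t_*}5\le2h_{\max}.$$
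If $T_1=\log K_0$ and $K_0\to\infty$, then $q\sim2h_0$, and hence $h_{\max}\sim h_0\log(6a)$.

## B Proofs of the preliminary results

### B.1 Proof of Proposition 1

(a) Let $P_\tau$ have density proportional to $e^{Mx^2/2+\tau x}$ on $[-\sqrt b,\sqrt b]$. Its posterior variances are at most $b$, and by (F1) they are at most $1/(r-M)$ when $r>M$. After appending zero coordinates so that $D\ge b$, it satisfies Assumption 1. By (4),
$$|\partial_\tau s|\le\varphi/\beta_t^2\le1+b+bM.$$

Put $w=1/(M\sqrt b)$, so that $w\le\sqrt b/4$. Choose a smooth, odd, nondecreasing function $\phi$ that equals $1$ on $[w,\infty)$ and satisfies $\phi'\le2/w$. Then
$$\partial_\tau\mathbf E_\tau\phi\,\big|_{\tau=0}=\mathbf E_0[X\phi(X)]\ge\sqrt b/4.$$
The normalizing constant of $P_0$ is at least $we^{bM/2-1}$. Therefore $\mathbf E_0\phi'^2\le CbM^2e^{-bM/2}$.

By (F3), $\mathsf W_2(P_\tau,P_0)\ge c\tau e^{bM/4}/M$ for small $\tau>0$. Answer all queries with the score of $P_0$. The output then has the same law for both targets, so its error is at least half this distance for one of them. The bias is at most $\tau(1+b+bM)$, which proves (a).

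(b) Let $z,z'$ be two centers and put $z_\rho=(1-\rho)z+\rho z'$. Since $\rho(1-\rho)\|z-z'\|^2/2\le b/2$, the Gaussian density satisfies
$$\gamma^D(x-z_\rho)\le e^{b/2}\big[(1-\rho)\gamma^D(x-z)+\rho\,\gamma^D(x-z')\big].$$
Let $\bar\phi(z)=\mathbf E\phi(z+\xi)$. Integrating along the segment gives
$$(\bar\phi(z)-\bar\phi(z'))^2\le2be^{b/2}\,\mathbf E\big[\|\nabla\phi(z+\xi)\|^2+\|\nabla\phi(z'+\xi)\|^2\big].$$
Averaging over two independent centers, we obtain $\operatorname{Var}\bar\phi\le2be^{b/2}\mathbf E_P\|\nabla\phi\|^2$. The Gaussian Poincaré inequality bounds the average variance within a component by $\mathbf E_P\|\nabla\phi\|^2$. ∎

### B.2 Proof of Lemma 1

(i) Since $k!\,n^{-k-1}=\int_0^\infty p^ke^{-np}dp$, we have
$$g(z):=\sum_\eta\mu(\eta)\prod_iz_i^{1-\eta_i}\ \propto\ \int_0^\infty e^{-np}\prod_{i=1}^n(z_i+p)\,dp,\qquad z\in(0,\infty)^n.$$
The integrand is jointly log-concave in $(z,p)$. By Prékopa's theorem [BL76], $g$ is log-concave.

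Take $z_i=e^{-w_i}$. With moments computed under the tilted law, differentiation gives
$$z_iz_j\,\partial_i\partial_j\log g(z)=\operatorname{Cov}(\eta_i,\eta_j)-\mathbf 1_{i=j}\,\mathbf E(1-\eta_i).$$
The matrix on the left is negative semidefinite. Hence $\operatorname{Var}\eta\preccurlyeq\operatorname{diag}(1-\mathbf E\eta_i)\preccurlyeq\mathbf I$.

(ii) Let $\mathbf e=n^{-1/2}(1,\dots,1)$. Since $\vartheta=\mathbf e\cdot\eta$, part (i) gives $\operatorname{Var}\vartheta\le1$.

The probability that $|\eta|=k$ is proportional to $e^{\tau k/\sqrt n}p_k$, where $p_k=\prod_{j<k}(1-j/n)$. These weights satisfy
$$1-\frac{k^2}{2n}\le p_k\le e^{-k(k-1)/(2n)}.$$
Thus the normalizing constant lies between $\sqrt n/2$ and $C\sqrt n$. Each integer in $[0,\sqrt n]$ has probability at least $c/\sqrt n$, which implies $\operatorname{Var}\vartheta\ge c_0$.

Finally, $kp_k=n(p_k-p_{k+1})$, so $\sum_kkp_k=n$ and $\mathbf E_0\vartheta\le2$. Since $\partial_\tau\mathbf E_\tau\vartheta=\operatorname{Var}_\tau\vartheta\le1$, we get $\mathbf E_\tau\vartheta\le3$. ∎

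## C Proofs of the main results

### C.1 Proof of Theorem 1

**The targets.** Let $n=\lceil e^{4B}\rceil$, $\mathbf M=\operatorname{diag}(M_j)$ and $\mathbf c=(\sqrt{b_j})_{j\le J}$. Then $\mathbf c^\top\mathbf M\mathbf c=B$ and $\|\mathbf M\mathbf c\|^2=Q$.

For $\tau\in[0,1]$, draw $\eta\sim\mu_\tau$ and independent vectors $G_i\sim\mathcal N(0,\mathbf M^{-1})$. Set
$$X^i=\eta_i\mathbf c+G_i,\qquad i=1,\dots,n.$$
Let $P_\tau$ be the law of $(X^1,\dots,X^n)$ followed by $n$ zero coordinates. Its dimension is $d=(J+1)n$. Its second moment is at most $Jn+3B\sqrt n\le d$.

**Posterior covariance and score.** Condition on $X_t=y$ and put $r=\alpha_t^2/\beta_t^2$. The likelihood of $\eta$ is a product of functions of the binary variables $\eta_i$. The posterior of $\eta$ is therefore one of the tilts in Lemma 1(i).

Given $\eta$ as well, the blocks are independent Gaussian vectors with covariance $(\mathbf M+r\mathbf I)^{-1}$. The mean of block $i$ is a function of $y$ plus $\eta_i\mathbf c_r$, where $\mathbf c_r=(\mathbf M+r\mathbf I)^{-1}\mathbf M\mathbf c$. The law of total variance gives
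$$\operatorname{Var}(X\mid X_t=y)\preccurlyeq\Big(\frac1{1+r}+\|\mathbf c_r\|^2\Big)\mathbf I=\varphi(r^{-1/2})\,\mathbf I.$$
Thus $P_\tau$ satisfies Assumption 1. By (4) and Lemma 1(i), its score satisfies
$$\|\partial_\tau s_\tau(t,y)\|=\alpha_t(1+r)\,\|\mathbf c_r\|\,\|\operatorname{Cov}(\eta,\vartheta\mid X_t=y)\|\le\sqrt Q.\tag{6}$$

**A statistic with a small gradient.** Let $F(x)=\exp(x^\top\mathbf M\mathbf c-B/2)$, and define the convex function
$$\Theta(x)=\frac1{\sqrt n\,(e^B-1)}\sum_{i=1}^n\big(F(x^i)-1\big).$$
We have $\mathbf E[F(X^i)\mid\eta]=e^{B\eta_i}$ and $\mathbf E[F(X^i)^2\mid\eta]=e^{B+2B\eta_i}$. Since $\mathbf E\eta_i\le3/\sqrt n\le3e^{-2B}$, it follows that $\mathbf EF(X^i)^2\le4e^B$. Using $e^B-1\ge e^B/2$, we obtain
$$\mathbf E[\Theta\mid\eta]=\vartheta,\qquad \mathbf E(\Theta-\vartheta)^2\le16e^{-B},\qquad \mathbf E\|\nabla\Theta\|^2\le16Qe^{-B}.\tag{7}$$
In particular, $c_0\le\operatorname{Var}\Theta\le9$. This proves (c), after appending zero coordinates.

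**Two hypotheses.** Put $\epsilon=\varepsilon^b$ in case (a) and $\epsilon=\varepsilon^v/\sqrt N$ in case (b). Let
$$l=\lfloor D/d\rfloor,\qquad \tau=\epsilon\sqrt{D/(lQ)}.$$
Then $\tau\le\epsilon\sqrt{2d}\le1$. Define $P^+=P_\tau^{\otimes l}$ and $P^-=P_0^{\otimes l}$, with zeros in the remaining coordinates. By (6), their scores satisfy $\|s^+-s^-\|\le\sqrt D\,\epsilon$ everywhere.

Let $\bar\Theta$ be $l^{-1/2}$ times the sum of $\Theta$ over the $l$ copies. It is convex. Under either target, its variance is at most $9$ and $\|\nabla\bar\Theta\|_{\mathbb L_2}\le4\sqrt Qe^{-B/2}$. By Lemma 1(ii),
$$\Delta:=\mathbf E_{P^+}\bar\Theta-\mathbf E_{P^-}\bar\Theta\ge c_0\sqrt l\,\tau=c_0\,\epsilon\sqrt{D/Q}.$$

Answer each query with $\tilde s=s^-+\zeta\,(s^+-s^-)$, where $\zeta$ is chosen as follows.

- In case (a), take $\zeta=0$ under both targets. The two output laws coincide.
- In case (b), draw a fresh $\zeta\sim\mathcal N(1,N)$ under $P^+$ and a fresh $\zeta\sim\mathcal N(0,N)$ under $P^-$. The two sequences of $N$ draws have relative entropy $1/2$. By Pinsker's inequality, the output laws are within $1/2$ in total variation.

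Assumption 2 holds in both cases, with the stated parameters.

**Conclusion.** Let $R$ be the larger of the sampler's two errors. Couple the two outputs maximally, and let $E$ be the event that they agree. By gluing, couple each output optimally with $X^\pm\sim P^\pm$. Then $\|(X^+-X^-)\mathbf 1_E\|_{\mathbb L_2}\le2R$. Convexity of $\bar\Theta$ gives
$$\mathbf E\big[(\bar\Theta(X^+)-\bar\Theta(X^-))\mathbf 1_E\big]\le\mathbf E\big[\nabla\bar\Theta(X^+)\cdot(X^+-X^-)\mathbf 1_E\big]\le8\sqrt Q\,e^{-B/2}R.$$

In case (a), $E$ has probability one and the left-hand side equals $\Delta$.

In case (b), the difference $\bar\Theta(X^+)-\bar\Theta(X^-)$ has standard deviation at most $6$, and $\mathbf 1_E$ has standard deviation at most $1/2$. The left-hand side is therefore at least $\Delta/2-3$. This is at least $\Delta/4$ as soon as $\epsilon\ge(12/c_0)\sqrt{Q/D}$.

In both cases, $R\ge(c_0/32)\,Q^{-1}e^{B/2}\sqrt D\,\epsilon$. ∎

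### C.2 Proof of Theorem 2

We use Theorem 3, whose proof below is independent of this one.

**The target.** Let $X=\sqrt b\,\eta+\xi\in\mathbb R^n$, with $\eta\sim\mu$ and $n=\lceil e^{4b}\rceil$. In this proof, $X_t$, $s$ and $v$ refer to this vector. Let $P^*$ be the law of $X+\mathbf m$, followed by $D-n$ zeros, where $\mathbf m=\frac12\sqrt D\,\mathbf e$. Since $\mathbf E\|X\|^2\le2n$, Assumption 1 holds for $D\ge8n$.

Let $Y_k$ be the first $n$ coordinates of $Z_k$, minus $\alpha_{u_k}\mathbf m$. The recursion becomes
$$Y_{k+1}=\underbrace{Y_k+h_kv(u_k,Y_k)+\sqrt{2h_k}\,\xi_{k+1}}_{Y^-_{k+1}}-\,d_k\mathbf m,\qquad d_k=\alpha_{u_k}(e^{h_k}-1-h_k).$$
We fix $b$ and $D$ and let $K_0\to\infty$. By Theorem 3,
$$\max_k\mathsf W_2\big(\operatorname{Law}(Y_k),\operatorname{Law}(X_{u_k})\big)\to0.\tag{8}$$
In particular, $\mathbf E\|Y_k\|^2\le3n$ for all $k$ once $K_0$ is large.

**The test function.** Set $U(t,y)=\mathbf E[\vartheta\mid X_t=y]$ and $\Sigma(t)=\mathbf E\operatorname{Var}(\vartheta\mid X_t)$. Given $\eta$, the vector $X_t$ has law $\mathcal N(\alpha_t\sqrt b\,\eta,\mathbf I)$. Therefore
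$$\nabla U(t,y)=\alpha_t\sqrt b\,\operatorname{Cov}(\eta,\vartheta\mid X_t=y).$$
Fact (F2), applied to $\eta$ with $r=\alpha_t^2b$, gives $\Sigma(t)\ge c_0e^{-\alpha_t^2b}$. Together with Lemma 1(i) and (7), this yields
$$\mathbf E[\mathbf e\cdot\nabla U(t,X_t)]=\alpha_t\sqrt b\,\Sigma(t)\ge c_0\alpha_t\sqrt b\,e^{-\alpha_t^2b},\tag{9}$$
$$\mathbf E\|\nabla U(0,X)\|^2\le b\,\Sigma(0)\le16\,be^{-b}.\tag{10}$$

**The Euler steps.** Write $C_n$ for constants bounded by $Cn^C$; they do not depend on $D$. The spatial derivatives of $U$, of orders one to three, are bounded by $C_n\alpha_t$, because they are scaled cumulants of the bounded vector $\eta$. The same holds for $v(t,y)+y=2\alpha_t\sqrt b\,\mathbf E[\eta\mid X_t=y]$ and its first two spatial derivatives. The time derivatives of $\nabla U$ and $v$ are bounded by $C_n\alpha_t(1+\|y\|)$.

Since $U$ is a martingale along the reverse diffusion, $\partial_tU=\Delta U+v\cdot\nabla U$. Fix $(t,y)$, and put
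$$\bar Y_\rho=y+\rho\,v(t,y)+\sqrt2\,W_\rho,\qquad \Psi(\rho,x)=\big(v(t,y)-v(t-\rho,x)\big)\cdot\nabla U(t-\rho,x).$$
For $h\le1\wedge t$, Itô's formula gives
$$\mathbf EU(t-h,\bar Y_h)-U(t,y)=\int_0^h\mathbf E\Psi(\rho,\bar Y_\rho)\,d\rho.$$
We have $\Psi(0,y)=0$, and the derivative bounds give
$$\big|(\partial_\rho+v(t,y)\cdot\nabla+\Delta)\Psi\big|\le C_n\alpha_t(1+\|x\|^2+\|y\|^2).$$
A second application of Itô's formula bounds the integral in absolute value by $C_n\alpha_th^2(1+\|y\|^2)$. Summing over the steps,
$$\sum_k\big|\mathbf EU(u_{k+1},Y_{k+1}^-)-\mathbf EU(u_k,Y_k)\big|\le C_nh_0.\tag{11}$$

**The shifts.** The gradient $\nabla U$ is uniformly Lipschitz, and $\sum_kd_k=O(h_0)$. By (8) and (9),
$$\sum_k\mathbf E\big[U(u_{k+1},Y^-_{k+1})-U(u_{k+1},Y_{k+1})\big]=\frac{\sqrt{bD}}2\sum_kd_k\,\alpha_{u_{k+1}}\Sigma(u_{k+1})+o(h_0).\tag{12}$$
All terms of the sum on the right are nonnegative. For $k<K_0$, we have $\Sigma(u_{k+1})\ge c_0e^{-1/6}$ and $d_k\ge\alpha_{u_k}h_0^2/2$. Moreover, $\sum_{k<K_0}h_0\alpha_{u_k}^2\to1/(12a)$. So (12) is at least $c\sqrt{bD}\,h_0/a$ for large $K_0$.

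**Conclusion.** Since $\mathbf EU(T,X_T)=\mathbf E\vartheta$ and $\|\nabla U(T,\cdot)\|\le C_ne^{-T}$, we have $\mathbf EU(T,Y_0)=\mathbf E\vartheta+o(h_0)$. Combining this with (11) and (12),
$$\mathbf EU(0,X)-\mathbf EU(0,Y_{K+1})\ge\big(c\sqrt{bD}/a-C_n-o(1)\big)h_0.$$
For $D\ge e^{Cb}$, the term $C_n$ is at most half of the first term in parentheses.

Apply (F3) with $\phi=U(0,\cdot)$ and use (10). By (8), the quadratic term in (F3) is of smaller order than the distance. We obtain
$$\liminf_{K_0\to\infty}\mathsf W_2(P^*,P^{\sf DDPM})/h_0\ge c\,e^{b/2}\sqrt D/a.$$
The theorem follows from $h_{\max}\sim h_0\log(6a)$. ∎

### C.3 Proof of Theorem 3

Let $\mathsf K_{u,t}(y,\cdot)$ be the law of $X_t$ given $X_u=y$. This is the transition kernel of the reverse diffusion. Put $\ell=\sqrt L\,e^\Lambda$ and
$$\mathcal E=\big(e^{-T}+\sqrt\delta+h+\varepsilon^b+\sqrt h\,\varepsilon^v\big)\sqrt D.$$
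The next lemma is proved in Appendix D.

**Lemma 2.** *For $0<t\le u$, we have $\mathsf W_2(\mathsf K_{u,t}(y,\cdot),\mathsf K_{u,t}(y',\cdot))\le\ell\,\|y-y'\|$.*

**An auxiliary process.** Let $\Phi_k(z)=z+h_kv(u_k,z)$ and $\lambda_k=\lambda(u_k)$. For $k<K$, (4) shows that the eigenvalues of $\nabla\Phi_k$ lie in $[0,\,1-h_k+2h_k\lambda_k]$. Define $\rho_k$ by
$$(1-\rho_k)(1-h_k+2h_k\lambda_k)=1-h_k.$$
Then $\rho_k\le4h_k\lambda_k$, and so $\sum_k\rho_k\le4L$.

Couple $Y_0\sim P_T^*$ optimally with $Z_0$, so that $\|Y_0-Z_0\|_{\mathbb L_2}\le\sqrt{2D}\,e^{-T}$. At step $k<K$, first move $Y_k$ to
$$Y_k'=Y_k-\rho_k(Y_k-Z_k).$$
Then run the exact reverse diffusion from $Y_k'$ for time $h_k$, using a Brownian motion with increment $\sqrt{h_k}\,\xi_{k+1}$. Call the endpoint $Y_{k+1}$.

Let $x_k=\|Y_k-Z_k\|_{\mathbb L_2}$ and $x=\max_{k\le K}x_k$. These are finite because the drift is Lipschitz on $[\delta,T]$.

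Without the moves, the auxiliary process would have marginals $P_t^*$. Insert the moves one at a time and apply Lemma 2. At every $t\in[\delta,T]$, the law of the auxiliary process is then within
$$\ell\sum_k\rho_kx_k\le4L\ell x\tag{13}$$
of $P_t^*$. Its $\mathbb L_2$ norm is therefore at most $\mathfrak m:=\sqrt D+4L\ell x$.

**Local errors.** The score satisfies $\partial_ts=\Delta s+(\nabla s)(y+2s)+s$. By Itô's formula, along the reverse diffusion with elapsed time $\rho$,
$$dv=Y\,d\rho+\sqrt2\,(\mathbf I+2\nabla s)\,dW.$$
By (4), $\|\mathbf I+2\nabla s\|\le2L/\beta_t^2$. Integrating twice and using $h_k\le h\beta_{u_{k+1}}^2$, we find that $V_k=Y_{k+1}-\Phi_k(Y_k')-\sqrt{2h_k}\,\xi_{k+1}$ satisfies
$$\|\mathbf E[V_k\mid\mathcal F_k]\|_{\mathbb L_2}\le\tfrac12h_k^2\mathfrak m,\qquad \|V_k\|_{\mathbb L_2}\le\tfrac12h_k^2\mathfrak m+2Lh\sqrt{Dh_k}.$$
Here $\mathcal F_k$ is the history before step $k$.

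**The recursion.** We have
$$Y_{k+1}-Z_{k+1}=\big[\Phi_k(Y_k')-\Phi_k(Z_k)\big]+V_k-2h_k(\tilde s-s)(u_k,Z_k).$$
The bracket is $\mathcal F_k$-measurable and has norm at most $(1-h_k)\|Y_k-Z_k\|$. Set
$$A_1=\tfrac12h\mathfrak m+2\sqrt D\,\varepsilon^b,\qquad A_2=\tfrac12h\mathfrak m+2Lh\sqrt D+2\sqrt{hD}\,\varepsilon^v.$$
Separating the conditional mean from the centered part, and then using convexity of the square,
$$x_{k+1}^2\le\big((1-h_k)x_k+h_kA_1\big)^2+h_kA_2^2\le(1-h_k)x_k^2+h_k(A_1^2+A_2^2).$$
By induction, $x\le\max(x_0,A_1+A_2)\le h\mathfrak m+2L\mathcal E$. Since $4L\ell h\le1/2$, it follows that $x\le6L\mathcal E$. Together with (13),
$$\max_{k\le K}\mathsf W_2\big(P^*_{u_k},\operatorname{Law}(Z_k)\big)\le30L^2\ell\,\mathcal E.$$

**The last step.** We have $\beta_\delta^2\ge\delta$ and $\delta\lambda(\delta)\le L-1$, so $\Phi_K$ is $2L$-Lipschitz. We also have $\|X_\delta-X\|_{\mathbb L_2}\le\sqrt{2\delta D}$ and $\|s(\delta,X_\delta)\|_{\mathbb L_2}\le\sqrt D/\beta_\delta$. Hence
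$$\|\Phi_K(X_\delta)-X\|_{\mathbb L_2}+\sqrt{2\delta D}+2\delta\sqrt D\,(\varepsilon^b+\varepsilon^v)\le6\,\mathcal E.$$
Couple $Z_K$ optimally with $X_\delta$. The final error is at most $60L^3\ell\,\mathcal E+6\,\mathcal E\le66L^{7/2}e^\Lambda\mathcal E$. ∎

### C.4 Proof of Corollary 1

Refining the grid in Theorem 3 gives $\mathsf A(\varphi)\le66L^{7/2}e^\Lambda$. Part (i) follows from this, Appendix A and Theorem 1(a), since decreasing $m$ enlarges the class of targets.

In (ii), $\Lambda=b$ and $\lambda$ is nonincreasing, so $L\le1+3b$. This gives the upper bound. The lower bound for $p=2$ is contained in (i).

For $p<2$, a change of variables shows that $(1+r)^{-1-p/2}$ is a constant multiple of $\int_0^\infty x^{-p/2}(1+x+r)^{-2}dx$. Thus there is a locally finite measure $\nu$ on $[1,\infty)$, independent of $b$, with
$$\varphi(r^{-1/2})=\frac1{1+r}+b\int\frac{\nu(dM)}{(M+r)^2}.$$
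Integrating the excess over $r$ gives $\int M^{-1}\nu(dM)=2$.

Fix $\epsilon>0$. Restrict $\nu$ to a large bounded interval and round $M$ upward to a fine finite grid. This produces a smaller profile of the form (5), with $B\ge(2-\epsilon)b$ and $Q\le C_{p,\epsilon}\,b$. Apply Theorem 1(a), let $b\to\infty$, and then let $\epsilon\to0$. ∎

### C.5 Proof of Theorem 4

Suppose that $\Lambda<\infty$. Since $\lambda$ is nonincreasing, $L\le1+\omega(1)+\Lambda$, and Theorem 3 gives $\mathsf A(\varphi)<\infty$.

Now suppose that $\Lambda=\infty$. Replacing $\omega$ by $\omega\wedge1$ shrinks the class and preserves regularity and divergence. We may therefore assume that $\omega\le1$.

**The targets.** Fix a large integer $J$. For each $z\in\{2^{-1},\dots,2^{-J}\}$, take $\lfloor\omega(z)/(4z^2)\rfloor$ copies of the number $z^2$. Call the resulting list $a_1,\dots,a_{D-1}$. Its sum satisfies
$$S:=\sum_ia_i\ge\frac14\sum_{j\le J}\omega(2^{-j})-\frac13,$$
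which tends to infinity with $J$.

Regularity gives $\omega(z)\le\omega(\beta)(1\vee z/\beta)$. Hence, for $\beta\in(0,1]$,
$$\frac12\sum_i\frac{\beta^2a_i^2}{(\beta^2+a_i)^2}\le\frac18\sum_z\omega(z)\Big(\frac{z^2}{\beta^2}\wedge\frac{\beta^2}{z^2}\Big)\le\frac{\omega(\beta)}8\Big(\frac43+2\Big)\le\frac{\omega(\beta)}2.\tag{14}$$

Put $q_i(\theta)=a_i(2+\theta)$. Let $P_\tau$ be the law on $[-1,1]\times\mathbb R^{D-1}$ with density proportional to
$$\exp\Big((\tau_0+\tau)\theta-\frac{\theta^2+\|x\|^2}2\Big)\prod_iq_i(\theta)^{-1/2}\exp\Big(-\frac{x_i^2}{2q_i(\theta)}\Big).$$
The constant $\tau_0$ is chosen below. Each coordinate has second moment at most one.

**Posterior covariance.** Conditioning on the observation at time $t$ multiplies the term $(\theta^2+\|x\|^2)/2$ by $\varrho=\beta_t^{-2}$. It also adds a linear function of $\theta$ and a term $\sum_iw_ix_i$ to the exponent.

Put $E_i=1+\varrho q_i$. Given $\theta$, the $x_i$ are independent Gaussian variables with variances $q_i/E_i$ and means $w_iq_i/E_i$. The derivative of this mean in $\theta$ is $w_ia_i/E_i^2$. Up to an affine function, the potential of $\theta$ is
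$$V(\theta)=\frac{\varrho\theta^2}2+\frac12\sum_i\Big(\log E_i-\frac{w_i^2q_i}{E_i}\Big).$$
Write $\omega=\omega(\beta_t)$. By (14) and $E_i\ge1+\varrho a_i$,
$$V''=\varrho-\frac12\sum_i\frac{\varrho^2a_i^2}{E_i^2}+\sum_i\frac{\varrho w_i^2a_i^2}{E_i^3}\ \ge\ \varrho\Big(1-\frac\omega2\Big)+\sum_i\frac{\varrho w_i^2a_i^2}{E_i^3}.$$

Let $(e_0,e_1,\dots,e_{D-1})$ be a unit vector. By the law of total variance, (F1) and the Cauchy–Schwarz inequality, the posterior variance in this direction is at most
$$\mathbf E\Big[\sum_{i\ge1}\frac{e_i^2q_i}{E_i}+\frac{\big(e_0+\sum_{i\ge1}e_iw_ia_i/E_i^2\big)^2}{V''}\Big]\le\frac{e_0^2}{\varrho(1-\omega/2)}+\sum_{i\ge1}e_i^2\,\mathbf E\Big[\frac{q_i}{E_i}+\frac1{\varrho E_i}\Big].$$
The last bracket equals $1/\varrho$. Since $\omega\le1$, the whole expression is at most $\beta_t^2(1+\omega)$. Thus every $P_\tau$ satisfies Assumption 1. By (4), we also have $\|\partial_\tau s_\tau\|\le1+\omega\le2$.

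**Separation.** Under $P_\tau$ itself, the potential of $\theta$ corresponds to $\varrho=1$ and $w=0$, so $\frac12\le V''\le1$. Choose $\tau_0$ so that $V'(0)=-\tau$. For $|\tau|\le1$, we then have $|V'|\le2$ on $[-1,1]$. Consequently $\operatorname{Var}_\tau\theta\ge c$.

The function $\psi(\theta)=\mathbf E[\|x\|^2\mid\theta]=\sum_iq_i/(1+q_i)$ satisfies $\psi\le3S$ and $\psi'\ge S/4$. Therefore
$$\frac d{d\tau}\big(\mathbf E_\tau\|x\|^2\big)^{1/2}=\frac{\operatorname{Cov}_\tau(\psi(\theta),\theta)}{2(\mathbf E_\tau\psi)^{1/2}}\ge c\sqrt S.$$
By the triangle inequality in $\mathbb L_2$, we get $\mathsf W_2(P_1,P_0)\ge c\sqrt S$.

The score of $P_0$ is an admissible estimator for both targets, with $\sqrt D\,\varepsilon^b=2$. Every sampler using it has error at least $c\sqrt S/2$ on one of them. Letting $J\to\infty$ gives $\mathsf A(\varphi)=\infty$. ∎

## D Proof of Lemma 2: stability of the reverse kernel

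**A Poincaré inequality for posteriors.** Let $\nu$ be the law of $X$ given $X_u=y$, and apply (F2) with $X\sim\nu$. The posterior at time $r$ is a posterior of $P^*$ at the noise level $\beta$ defined by $\beta^{-2}=\beta_u^{-2}+r$. We may thus take $\kappa(r)=\beta^2(1+\omega(\beta))$. Integration gives
$$\operatorname{Var}_\nu\phi\le e^{2\Lambda}(1+r\beta_u^2)\,\mathsf v(r).$$
For smooth bounded $\phi$ with bounded derivatives,
$$r\,\mathsf v(r)\le r\,\mathbf E\big(\phi(X)-\phi(X+W_r/r)\big)^2\longrightarrow\mathbf E_\nu\|\nabla\phi\|^2\qquad(r\to\infty).$$
Hence
$$\operatorname{Var}_\nu\phi\le\beta_u^2e^{2\Lambda}\,\mathbf E_\nu\|\nabla\phi\|^2.\tag{15}$$

**From Poincaré to transport.** The case $t=u$ is trivial, so let $t<u$. By the Ornstein–Uhlenbeck bridge formula, $\mathsf K_{u,t}(y,\cdot)$ is the law of $c_1y+c_2X+c_3\xi$ with $X\sim\nu$, where
$$c_1=\frac{\sinh t}{\sinh u},\qquad c_2=\frac{\sinh(u-t)}{\sinh u},\qquad c_3>0.$$
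Note that $c_1+c_2\le1$.

For $\rho\in[0,1]$, let $\nu_\rho$ be the posterior at $y+\rho(y'-y)$. It is the tilt of $\nu$ by $e^{\rho w\cdot x}$, where $w=\alpha_u(y'-y)/\beta_u^2$. Let $\pi_\rho$ be the law of $c_2X+c_3\xi$ with $X\sim\nu_\rho$. This law has a density.

Take a bounded Lipschitz function $\psi$ and set
$$\psi_\rho(x)=\inf_{x'}\Big\{\psi(x')+\frac{\|x-x'\|^2}{2\rho}\Big\}.$$
This function is Lipschitz in $(\rho,x)$ and satisfies $\partial_\rho\psi_\rho=-\frac12\|\nabla\psi_\rho\|^2$ almost everywhere.

Put $I_\rho=\int\|\nabla\psi_\rho\|^2d\pi_\rho$ and $\phi_\rho(x)=\mathbf E\psi_\rho(c_2x+c_3\xi)$. By Jensen's inequality, $\mathbf E_{\nu_\rho}\|\nabla\phi_\rho\|^2\le c_2^2I_\rho$. Using (15) and $\operatorname{Var}_{\nu_\rho}X\preccurlyeq L\beta_u^2\mathbf I$, we obtain, for almost every $\rho$,
$$\frac d{d\rho}\int\psi_\rho\,d\pi_\rho=-\frac{I_\rho}2+\operatorname{Cov}_{\nu_\rho}\big(\phi_\rho(X),w\cdot X\big)\le-\frac{I_\rho}2+c_2\ell\sqrt{I_\rho}\,\|y-y'\|\le\frac{c_2^2\ell^2\|y-y'\|^2}2.$$
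Integrate over $\rho$ and take the supremum over $\psi$. Kantorovich duality gives $\mathsf W_2(\pi_0,\pi_1)\le c_2\ell\|y-y'\|$. Adding the translation $c_1(y'-y)$ and using $c_1+c_2\ell\le\ell$ completes the proof. ∎
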